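# Learning Near-Optimal Policies from Booking Histories in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many past booking histories are needed to control an airline network nearly optimally. Requests are independent across time periods, their probabilities are unknown and vary arbitrarily over time, and a history records all requests over one planning horizon. Let $\kappa$ be the ratio of the highest fare to the lowest. Let $\rho$ be the ratio of the expected number of requests to the largest expected number that a policy can accept. We show that the dynamic program built from $1+4\kappa\log(e\rho)/\epsilon^2$ histories yields a policy that earns, in expectation, at least a $1-\epsilon$ fraction of the revenue of the optimal policy that knows the probabilities. This number has no other dependence on the flight legs, the itineraries, the horizon or the capacities. For $\rho\ge4$ and $\epsilon\le1/18$, it is the best possible up to a constant factor. We also treat the case where each itinerary uses one seat on each of at most $L$ legs and the average demand per leg is at most a known $d\ge2$. Here a second policy that uses $S\ge2$ histories loses $O(\sqrt L\,(\log d)^{3/2}(\sqrt{d/S}+1))$ highest fares per leg. These results concern data rather than running time, since both policies solve a dynamic program over the whole network.

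---

The value of a seat depends on when the remaining requests will arrive, and not only on how many there will be. Kunnumkal and Topaloglu (2010) build on this observation. They relax the capacity constraints in the dynamic program for network revenue management and obtain bid prices that change over time. Their experiments show that methods which use the timing of the requests can earn several percent more than the deterministic linear program.

These gains rest on a demanding input, namely an arrival probability for every itinerary at every time period. An airline has a limited number of comparable past departures. A hub with $N$ spokes has order $N^2$ itineraries but only order $N$ flight legs, so when $N$ is large, most itineraries never appear in the data. Among the benchmarks of Kunnumkal and Topaloglu (2010), only the randomized linear program of Talluri and van Ryzin (1999) works from sampled histories, and it discards their timing. This raises the question of whether the revenue of the optimal dynamic policy is attainable at all from a limited number of histories.

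In this paper, we show that it is. We insert the observed frequencies into the dynamic program and follow the resulting policy. The frequencies can be far from the true probabilities, and almost every request that the policy meets can have frequency zero. Nevertheless, the policy is nearly optimal once the number of histories passes a threshold that depends only on the spread of the fares and on how heavily the network is oversubscribed. The reason is that the value function used at a given time period is computed only from later observations. The observations at that time period can therefore bias the policy only through its earlier decisions, and these decisions have a short description.

Much of the related work assumes known probabilities. Talluri and van Ryzin (1998) study the asymptotic optimality of bid prices. Adelman (2007) and Topaloglu (2009) obtain time-dependent and capacity-dependent bid prices from the dynamic program. A recent literature learns from samples of time-varying demand when the capacities are large. Balseiro et al. (2023) treat one resource. Ghuge, Singla and Wang (2025) earn a $1-\epsilon$ fraction of the hindsight optimum from one history, provided that every capacity exceeds a polynomial in $1/\epsilon$ and the logarithm of the problem size; see also Faw, Singla and Wang (2026). Feng, Jiang and Wang (2026) and Xu et al. (2026) obtain square root or polylogarithmic regret from one history under further distributional assumptions. These policies are tractable, but they are compared with hindsight or fluid bounds. In general, such bounds exceed the optimal revenue by a constant factor when the capacities are small, and by the order of the square root of the capacity per leg when they are large. Thus, they cannot certify that the loss vanishes as data accumulate.

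The work closest to ours compares with the optimal dynamic policy. Guo et al. (2021) give general bounds for learning under product distributions, which grow linearly with the number of time periods. Jin et al. (2024) remove this dependence for a single unit of a single resource, by using a martingale that runs backward in time. We borrow this idea from them. In their setting, there is only one state in which a decision is made. In a network, there are exponentially many, and the data influence which ones are visited. For general dynamic programs, the sparse sampling method of Kearns, Mansour and Ng (2002) avoids dependence on the number of states, but its sample size grows with the horizon. We are not aware of an earlier guarantee of near-optimality for networks with arbitrary capacities in which the number of histories does not grow with the network.

Our contributions are the following. 1) We show that $1+4\kappa\log(e\rho)/\epsilon^2$ histories suffice for a $1-\epsilon$ fraction of the optimal revenue on every network. 2) We show that the expected value of the sampled dynamic program is an upper bound on the optimal revenue whose relative error vanishes at the same rate. 3) We prove a lower bound that matches in $\kappa$, $\rho$ and $\epsilon$ simultaneously, for $\rho\ge4$ and $\epsilon\le1/18$. 4) For itineraries that use one seat on each of a bounded number of legs, we bound the loss per leg by $\sqrt{d/S}+1$, up to constants and logarithmic factors in $d$. This bound requires no stationarity, nondegeneracy or fare density assumptions.

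Section 1 describes the model. Section 2 proves the inequality on which both upper bounds rest. Section 3 analyzes the sampled dynamic program and Section 4 gives the lower bound. Section 5 treats large demand per leg.

## 1 PROBLEM FORMULATION

There are $m$ flight legs with capacities $c=(c_1,\dots,c_m)$, which are positive integers. Requests arrive over time periods $1,\dots,\tau$, and the finite set of itineraries is $\mathcal J$. Itinerary $j$ has fare $f_j$ and uses $a_{ij}\in\mathbb Z_+$ seats on leg $i$. We write $a_j$ for the vector of these seat counts. The set $\mathcal J$ contains a fictitious itinerary $0$ with $f_0=0$ and $a_0=0$, which stands for no request. Every other itinerary has $a_j\neq0$. We measure revenue in units of the highest fare, so that $1/\kappa\le f_j\le1$ for all $j\ne0$. Logarithms are natural unless a base is shown, $[\cdot]^+=\max\{0,\cdot\}$, and $\|\cdot\|$ is the Euclidean norm.

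The request at time period $t$ is $j_t$. It equals $j$ with probability $p_{jt}$, independently across time periods. Letting $\mathcal U(j,x)=\{u\in\{0,1\}:u\,a_j\le x\}$, the optimal total expected revenue under known probabilities is $V_1(c)$, where $V_{\tau+1}=0$ and

$$V_t(x)=\sum_{j\in\mathcal J}p_{jt}\max_{u\in\mathcal U(j,x)}\big\{f_j u+V_{t+1}(x-u\,a_j)\big\}.\tag{1}$$

Our policies do not know the probabilities. They have $S\ge2$ histories $(j_1^s,\dots,j_\tau^s)$, $s=1,\dots,S$. These are independent copies of $(j_1,\dots,j_\tau)$, so they include requests that were turned down. We let $\hat p_{jt}$ be the fraction of the histories with $j_t^s=j$. The expected revenue of a policy is taken over the histories, the actual requests and any randomization. Since the histories are independent of the actual requests, it is at most $V_1(c)$.

Let $n$ be the number of time periods with $j_t\ne0$. Let $\nu$ be the largest expected number of requests that a policy can accept, which is the value of (1) when all fares other than $f_0$ are replaced by one. We assume that $\nu>0$ and define

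$$\rho=\mathbb E\{n\}/\nu\ge1.$$

Since every fare is at least $1/\kappa$, we have $\nu\le\kappa V_1(c)$. The first proposition relates $\rho$ to the usual load factor.

**Proposition 1** *Assume that $a_{ij}\in\{0,1\}$, each itinerary uses at most $L$ legs, and $\sum_t\sum_j a_{ij}p_{jt}\le\theta c_i$ for every leg $i$, where $\theta\ge1$. Then $\rho\le4L\theta$.*

**Proof** Mark each request independently with probability $q=1/(2L\theta)$ and accept a marked request whenever there is capacity. By Markov's inequality, the probability that leg $i$ receives at least $c_i$ marked requests before time period $t$ is at most $q\theta$. Thus, a marked request at time period $t$ is blocked with probability at most $Lq\theta=1/2$. This gives $\nu\ge q\,\mathbb E\{n\}/2$. $\square$

For a network with one hub and load factor at most $\theta$ on every leg, we therefore have $\rho\le8\theta$, whatever the number of spokes.

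## 2 BOUNDING THE BIAS FROM THE HISTORIES

A policy built from the histories tends to move toward states in which the historical requests look more valuable than the actual ones. In this section, we bound this bias by the length of a description of what the policy does.

We give the first history a special role and write $\xi=(j_t,j_t^1:t=1,\dots,\tau)$. Let $\mathcal F_t$ be the $\sigma$-field generated by the frequencies $\hat p$ at all time periods, together with $j_{t'}$ and $j^1_{t'}$ for $t'<t$. The requests $j_t^1,\dots,j_t^S$ are exchangeable, and $\mathcal F_t$ reveals only their frequencies. Therefore, for every $s$ and every $\mathcal F_t$-measurable function $G$ on $\mathcal J\times\mathcal J$, we have

$$\mathbb E\{G(j_t^s,j_t)\mid\mathcal F_t\}=\sum_{j'\in\mathcal J}\sum_{j\in\mathcal J}\hat p_{j't}\,p_{jt}\,G(j',j).\tag{2}$$

We say that random functions $h_1,\dots,h_\tau:\mathcal J\to\mathbb R$ have *description length at most $H$* if the following conditions hold.

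1. Each $h_t$ is $\mathcal F_t$-measurable.
2. For each value of $\xi$, there is a finite set $\Omega$ of codes with lengths $\operatorname{len}(\omega)$ that satisfy $\sum_{\omega\in\Omega}e^{-\operatorname{len}(\omega)}\le1$. Each code comes with functions $h_1^\omega,\dots,h_\tau^\omega$, where $h_t^\omega$ is determined by $\omega$, $\xi$ and the historical requests at time periods strictly after $t$.
3. There is a random code $\omega^*\in\Omega$ such that $h_t=h_t^{\omega^*}$ for all $t$ and $\mathbb E\{\operatorname{len}(\omega^*)\}\le H$.

The code $\omega^*$ may depend on all of the histories and all of the actual requests.

**Proposition 2** *Let $h_1,\dots,h_\tau$ have description length at most $H$, and let $X_t=h_t(j_t^1)-h_t(j_t)$. For every $\eta>0$, we have*

$$\sum_t\mathbb E\{X_t\}\le\eta\sum_t\mathbb E\big\{([X_t]^+)^2\big\}+\frac{H}{\eta\,(S-1)}.\tag{3}$$

**Proof** Let $\psi(x)=x-([x]^+)^2$. We claim that $e^{\psi(x)}+e^{\psi(-x)}\le2$. It is enough to consider $x\ge0$. If $x\ge1$, then both exponents are nonpositive. If $0\le x\le1$, then $\cosh y\le e^{y^2/2}$ gives

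$$e^{x-x^2}+e^{-x}=2e^{-x^2/2}\cosh(x-x^2/2)\le2.$$

Fix $\xi$ and $\omega\in\Omega$. For $s=2,\dots,S$, define

$$Y_t^s(\omega)=\sum_{j}p_{jt}\,\psi\big(\eta\,[h_t^\omega(j_t^s)-h_t^\omega(j)]\big).$$

Given $\xi$ and the historical requests after time period $t$, the function $h_t^\omega$ is fixed and $j_t^2,\dots,j_t^S$ are independent with distribution $p_{\cdot t}$. By Jensen's inequality, the conditional expectation of $e^{Y_t^s(\omega)}$ is at most

$$\sum_{j'}\sum_jp_{j't}\,p_{jt}\exp\Big(\psi\big(\eta\,[h_t^\omega(j')-h_t^\omega(j)]\big)\Big).$$

This sum is at most one, as we see by pairing $(j',j)$ with $(j,j')$ and using the claim.

Let $Y(\omega)=\sum_t\sum_{s\ge2}Y_t^s(\omega)$. Integrating out the historical requests at time period 1, then those at time period 2, and so on, we obtain $\mathbb E\{e^{Y(\omega)}\mid\xi\}\le1$. Consequently,

$$\mathbb E\big\{e^{Y(\omega^*)-\operatorname{len}(\omega^*)}\,\big|\,\xi\big\}\le\sum_{\omega\in\Omega}e^{-\operatorname{len}(\omega)}\,\mathbb E\{e^{Y(\omega)}\mid\xi\}\le1,$$

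and Jensen's inequality yields $\mathbb E\{Y(\omega^*)\}\le H$.

Finally, $h_t^{\omega^*}=h_t$ is $\mathcal F_t$-measurable, so (2) gives $\mathbb E\{Y_t^s(\omega^*)\}=\mathbb E\{\psi(\eta X_t)\}$. Thus, $(S-1)\sum_t\mathbb E\{\psi(\eta X_t)\}\le H$, which is (3). $\square$

Bounding a selection bias by a description length or by mutual information is a familiar device; see Dwork et al. (2015) and Russo and Zou (2016). One-sided variance terms like the one in (3) appear throughout Boucheron, Lugosi and Massart (2013). Proposition 2 combines these with the backward conditioning of Jin et al. (2024). What makes it useful here is that neither the actual requests nor the value functions need to be described.

## 3 SAMPLED DYNAMIC PROGRAM

Replacing the probabilities in (1) with the frequencies, we let $\hat V_{\tau+1}=0$ and

$$\hat V_t(x)=\sum_{j\in\mathcal J}\hat p_{jt}\max_{u\in\mathcal U(j,x)}\big\{f_j u+\hat V_{t+1}(x-u\,a_j)\big\}.\tag{4}$$

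When the remaining capacities are $x_t$, we accept a request for itinerary $j$ at time period $t$ if and only if

$$a_j\le x_t\quad\text{and}\quad f_j>\hat V_{t+1}(x_t)-\hat V_{t+1}(x_t-a_j).\tag{5}$$

This rule is well defined even when itinerary $j$ appears in none of the histories. We analyze it in a form that also covers conservative approximations to (4).

**Proposition 3** *Assume that $\hat V_{\tau+1}=0$, and that each $\hat V_t$ is nondecreasing, is determined by the frequencies at time periods $t,\dots,\tau$, and satisfies (4) with "$\le$" in place of "$=$". For every $\eta\in(0,1)$, the expected revenue $\Pi$ of rule (5) satisfies*

$$\Pi\ge(1-\eta)\,\mathbb E\{\hat V_1(c)\}-\frac{\nu\log(e\rho)}{\eta\,(S-1)}.\tag{6}$$

**Proof** Let $x_t$ and $u_t$ be the remaining capacities and the decision under rule (5). Define

$$g_t(j,x)=\max_{u\in\mathcal U(j,x)}\big\{f_ju+\hat V_{t+1}(x-u\,a_j)\big\}-\hat V_{t+1}(x)$$

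and $h_t(j)=g_t(j,x_t)$. The function $h_t$ is $\mathcal F_t$-measurable. Since $\hat V_{t+1}$ is nondecreasing, we have $0\le h_t(j)\le f_j\le1$. We also have $h_t(j_t)\le f_{j_t}u_t$, because $h_t(j_t)=0$ when the request is rejected.

Let $X_t=h_t(j_t^1)-h_t(j_t)$ and $B=\sum_t\mathbb E\{X_t\}$. The assumption on $\hat V_t$, identity (2) and rule (5) give

$$\begin{aligned}\hat V_t(x_t)&\le\hat V_{t+1}(x_t)+\mathbb E\{h_t(j_t^1)\mid\mathcal F_t\},\\ f_{j_t}u_t+\hat V_{t+1}(x_{t+1})&=\hat V_{t+1}(x_t)+h_t(j_t).\end{aligned}$$

Subtracting, taking expectations and adding over $t$, we obtain $\mathbb E\{\hat V_1(c)\}\le\Pi+B$. Furthermore,

$$([X_t]^+)^2\le h_t(j_t^1)=X_t+h_t(j_t)\le X_t+f_{j_t}u_t,$$

so that $\sum_t\mathbb E\{([X_t]^+)^2\}\le\Pi+B$.

We now bound the description length. Given $\xi$, let $\Omega$ consist of all subsets of the $n$ time periods with $j_t\neq0$, and let $\operatorname{len}(\omega)=|\omega|\log\rho+n/\rho$. Then

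$$\sum_{\omega\in\Omega}e^{-\operatorname{len}(\omega)}=(1+1/\rho)^n\,e^{-n/\rho}\le1.$$

Let $x_t^\omega=c-\sum_{t'\in\omega,\,t'<t}a_{j_{t'}}$. Set $h_t^\omega=g_t(\cdot,x_t^\omega)$ if $x_t^\omega\ge0$, and $h_t^\omega=0$ otherwise. This function involves the histories only through $\hat V_{t+1}$, as required. Let $\omega^*$ be the set of time periods at which the policy accepts. By the definition of $\nu$, we have $\mathbb E\{|\omega^*|\}\le\nu$. Therefore, the description length is at most $\nu\log\rho+\nu=\nu\log(e\rho)$.

Proposition 2 now gives

$$B\le\eta\,(\Pi+B)+\frac{\nu\log(e\rho)}{\eta\,(S-1)},\qquad\text{that is,}\qquad\Pi\ge(1-\eta)(\Pi+B)-\frac{\nu\log(e\rho)}{\eta\,(S-1)}.$$

The result follows from $\Pi+B\ge\mathbb E\{\hat V_1(c)\}$. $\square$

Applying the proposition to the exact solution of (4) gives our main result.

**Theorem 4** *Let $\hat V$ solve (4), and let $\gamma=\kappa\log(e\rho)/(S-1)$. The expected revenue of rule (5) satisfies*

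$$\Pi\ge(1-2\sqrt\gamma)\,V_1(c).$$

*In particular, $\Pi\ge(1-\epsilon)V_1(c)$ whenever $S\ge1+4\kappa\log(e\rho)/\epsilon^2$. If $\gamma<1$, then we also have*

$$V_1(c)\le\mathbb E\{\hat V_1(c)\}\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\,V_1(c).$$

**Proof** If $\gamma\ge1$, then there is nothing to prove, so assume that $\gamma<1$. By backward induction, each $\hat V_t$ is nondecreasing, so Proposition 3 applies.

The frequencies at time period $t$ are independent of $\hat V_{t+1}$, and the expectation of a maximum is at least the maximum of the expectations. Hence,

$$\mathbb E\{\hat V_t(x)\}\ge\sum_jp_{jt}\max_{u\in\mathcal U(j,x)}\big\{f_ju+\mathbb E\{\hat V_{t+1}(x-u\,a_j)\}\big\}.$$

Backward induction gives $\mathbb E\{\hat V_t(x)\}\ge V_t(x)$. Using $\eta=\sqrt\gamma$ and $\nu\le\kappa V_1(c)$ in (6), we obtain

$$V_1(c)\ge\Pi\ge(1-\sqrt\gamma)\,\mathbb E\{\hat V_1(c)\}-\sqrt\gamma\,V_1(c).$$

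Both claims follow from this chain and $\mathbb E\{\hat V_1(c)\}\ge V_1(c)$. $\square$

The second part of the theorem links two kinds of upper bounds that Kunnumkal and Topaloglu (2010) compare numerically, those based on sampling and those based on the dynamic program. With a single history, $\mathbb E\{\hat V_1(c)\}$ is the expected hindsight optimum, whose linear programming relaxation is the randomized linear program. As $S$ grows, the bound approaches $V_1(c)$ at a relative rate that depends only on $\kappa$ and $\rho$.

The proof does not show that the histories evaluate every policy accurately. A policy that accepts a request only if it appears in a history at the same time period can do very well under $\hat p$ and earn almost nothing under $p$. Rule (5) avoids this failure because $\hat V_{t+1}$ does not use the observations at time period $t$.

## 4 A MATCHING LOWER BOUND

The next theorem shows that no policy, however it uses the histories, improves on the sample size in Theorem 4 by more than a constant factor.

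**Theorem 5** *Let $\kappa\ge1$, let $K\ge4$ be an integer and let $0<\epsilon\le1/18$. There is a network with fare ratio $\kappa$, together with $K$ choices of arrival probabilities, each with $\rho\le K$, that has the following property. If $S\le\kappa\log K/(1296\,\epsilon^2)$, then every policy earns less than $(1-\epsilon)V_1(c)$ under at least one of these choices.*

**Proof** Let $\delta=9\epsilon\le1/2$. The legs are $0,1,\dots,K+1$, each with one seat. At time period $k=1,\dots,K$, a request for legs $0$ and $k$ arrives with certainty and has fare $1/\kappa$. At time period $K+1$, a request with fare one arrives with probability $1/\kappa$. It uses leg $K+1$ and a random subset of the legs $1,\dots,K$. Under choice $k^*\in\{1,\dots,K\}$, this subset contains leg $k^*$ with probability $1/2-\delta$ and each other leg with probability $1/2$, independently. We have $\mathbb E\{n\}=K+1/\kappa$ and $\nu\ge1+1/(2\kappa)$, so $\rho\le K$.

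Because of leg $0$, at most one of the first $K$ requests can be accepted. The best total expected revenue is $(3/2+\delta)/\kappa$ after accepting request $k^*$, is $(3/2)/\kappa$ after accepting another one, and is $1/\kappa$ after accepting none. Thus, $V_1(c)\le2/\kappa$, and a policy loses at least $\delta/\kappa$ unless it accepts request $k^*$.

Let $k^*$ be uniformly distributed. During the first $K$ time periods, the policy learns about $k^*$ only from the histories. The relative entropy of one history under choice $k^*$, with respect to one history with $\delta=0$, is $1/\kappa$ times that of a Bernoulli$(1/2-\delta)$ variable with respect to a Bernoulli$(1/2)$ variable. It is therefore at most $4\delta^2/\kappa$. It follows that the mutual information $I$ between $k^*$ and the histories satisfies $I\le4\delta^2S/\kappa\le(\log K)/4$.

By Fano's inequality (Cover and Thomas 2006), any guess of a variable that is uniform on $K$ values is correct with probability at most $(I+\log2)/\log K$. Here this is at most $3/4$. Hence, for some $k^*$, the expected loss is at least $\delta/(4\kappa)\ge(\delta/8)V_1(c)>\epsilon V_1(c)$. $\square$

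Taking $K=\lfloor\rho\rfloor$, Theorems 4 and 5 show that the worst-case number of histories is

$$\Theta\!\left(\frac{\kappa\log\rho}{\epsilon^2}\right)\qquad\text{for }\kappa\ge1,\ \rho\ge4,\ 0<\epsilon\le1/18.$$

With $K=4$, the itineraries have at most five legs, so the factor $\kappa/\epsilon^2$ is needed even for short itineraries. The factor $\log\rho$ comes from long itineraries. It is not needed for a single seat, as Jin et al. (2024) show.

## 5 LARGE DEMAND PER FLIGHT LEG

When a leg receives many requests, each history carries more information about it. Theorem 4 does not benefit from this, because its code lists every accepted request. In this section, we mainly describe the path of the bid prices instead.

Throughout the section, $a_{ij}\in\{0,1\}$ and each itinerary uses at most $L$ legs. The policy knows a number $d\ge2$ such that $\sum_t\sum_j\sum_i a_{ij}p_{jt}\le md$. We let $\ell=1+\lceil\log_2d\rceil\ge2$.

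**Theorem 6** *Under these assumptions, there is a randomized policy that uses $S\ge2$ histories and has expected revenue at least*

$$V_1(c)-m\sqrt{L\ell}\,\left(48\,\ell\sqrt{\frac d{S-1}}+13\right).$$

The loss per leg does not depend on the number of legs, itineraries or time periods. For fixed $L$, it is $o(\sqrt d)$ as soon as $S$ grows faster than $(\log d)^3$, and it is polylogarithmic in $d$ when $S\ge d$. We first construct a policy that accepts fractions of requests and may oversell, and then round its decisions. The construction uses the parameters

$$M=2^{\ell-1}\ge d,\qquad\sigma=\sqrt{\frac{L\ell d}{S-1}},\qquad\lambda=6\sigma,\qquad\mu=2\lambda\ell.$$

### 5.1 SMOOTHED VALUE FUNCTIONS

We replace the capacity constraints with a smooth penalty at departure. For $z\in\mathbb R^m$, let

$$\begin{aligned}W_{\tau+1}(z)&=\sum_i\min_{b\in[0,1]}\{b\,z_i+\mu b^2/2\},\\ Q_t(j,z)&=\max_{u\in[0,1]}\{f_ju+W_{t+1}(z-u\,a_j)\},\qquad W_t(z)=\sum_j\hat p_{jt}\,Q_t(j,z).\end{aligned}$$

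For a vector of bid prices $r$, let $\phi_j(r)=[f_j-a_j\cdot r]^+$. Terms of this form make up the relaxed value function of Kunnumkal and Topaloglu (2010). We use them to approximate the dependence of $Q_t(j,z)$ on $j$.

**Proposition 7** *Each $W_t$ is concave and differentiable, its gradient lies in $[0,1]^m$, and*

$$W_t(z+\delta)\ge W_t(z)+\nabla W_t(z)\cdot\delta-\|\delta\|^2/(2\mu)\qquad\forall\,z,\delta\in\mathbb R^m.\tag{7}$$

*We have $\mathbb E\{W_1(c)\}\ge V_1(c)$. If $u^\circ$ attains the maximum in $Q_t(j,z)$ and $b=\nabla W_{t+1}(z-u^\circ a_j)$, then*

$$Q_t(j',z)-Q_t(j,z)\le\phi_{j'}(b)-\phi_j(b)\qquad\forall\,j'\in\mathcal J.\tag{8}$$

**Proof** Consider the following three properties of a function $W$: it is concave, $W(z)+\|z\|^2/(2\mu)$ is convex, and its slope in each coordinate lies in $[0,1]$. The function $W_{\tau+1}$ has all three. For the second, note that $W_{\tau+1}(z)+\|z\|^2/(2\mu)$ is the squared distance from $z$ to $[-\mu,0]^m$, divided by $2\mu$.

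The properties pass from $W_{t+1}$ to $Q_t(j,\cdot)$. The first does so because the maximand is jointly concave in $(u,z)$. The other two hold for each fixed $u$ and are preserved by maxima. Averaging passes all three to $W_t$. Two finite convex functions with a differentiable sum are both differentiable, so $W_t$ is differentiable. Inequality (7) is the gradient inequality for $W_t(z)+\|z\|^2/(2\mu)$.

Since $W_{\tau+1}(x)=0$ for $x\ge0$, the induction in the proof of Theorem 4 gives $\mathbb E\{W_t(x)\}\ge V_t(x)$ for all integer vectors $x\ge0$.

For (8), let $y=z-u^\circ a_j$. The optimality of $u^\circ$ implies that $u^\circ(f_j-a_j\cdot b)=\phi_j(b)$. By concavity, for every $u\in[0,1]$,

$$f_{j'}u+W_{t+1}(z-u\,a_{j'})\le W_{t+1}(y)+u^\circ a_j\cdot b+u\,(f_{j'}-a_{j'}\cdot b)\le Q_t(j,z)-\phi_j(b)+\phi_{j'}(b).$$

Maximizing over $u$ gives (8). $\square$

### 5.2 BID PRICES WITH MEMORY

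With known probabilities and fractional acceptance, optimal bid prices form a martingale; see Akan and Ata (2009). A bounded martingale has limited movement at every time scale, which would make it cheap to describe. Bid prices computed from the histories need not be a martingale under the actual requests. We therefore adjust the state in such a way that any movement of the bid prices produces a gain that pays for its own description.

Let $\mathcal G=\{0,1/M,\dots,1\}$, so that $|\mathcal G|\le e^\ell$. The policy keeps virtual capacities $z_t\in\mathbb R^m$, a counter for each leg, and stored bid prices $r_t^0,\dots,r_t^{\ell-1}\in\mathcal G^m$. Initially, $z_1=c$, and the counters and stored prices are zero. At time period $t$, it takes the following steps.

1. Let $u_t^\circ$ be the smallest maximizer in $Q_t(j_t,z_t)$, and let $b_t=\nabla W_{t+1}(z_t-u_t^\circ a_{j_t})$. The fractional decision $u_t$ is $u_t^\circ$ rounded down to $\mathcal G$.
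2. Let $I_t$ be the set of legs used by $j_t$ or by $j_t^1$. For each $i\in I_t$, increase the counter of leg $i$ by one. For each $k\in\{0,\dots,\ell-1\}$ such that $2^k$ divides the new count, *refresh* level $k$ by setting $r^k_{i,t+1}$ to $b_{it}$ rounded down to $\mathcal G$. All other stored prices stay the same.
3. With $\Delta_t^k=r_{t+1}^k-r_t^k$ and $\delta_t=\lambda\sum_k\Delta_t^k$, set $z_{t+1}=z_t-u_ta_{j_t}+\delta_t$.

Both $z_t$ and $r_t^k$ are $\mathcal F_t$-measurable, and the times of all refreshes are determined by $\xi$. We have $\mathbb E\{n\}\le md$ and $\sum_t\mathbb E\{|I_t|\}\le2md$. Hence, the expected number of refreshes of level $k$, over all legs, is at most $2md/2^k$.

We evaluate the fractional decisions by their revenue less one highest fare for each oversold seat, which is

$$R=\sum_tf_{j_t}u_t-\sum_i\Big[\sum_ta_{ij_t}u_t-c_i\Big]^+.$$

**Proposition 8** *We have $\mathbb E\{R\}\ge V_1(c)-m\,(48\,\ell\sigma+1)$.*

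**Proof** Define

$$A_k=\sum_t\mathbb E\{\|\Delta_t^k\|^2\},\qquad A=\sum_{k=0}^{\ell-1}A_k,\qquad B=\sum_t\mathbb E\{Q_t(j_t^1,z_t)-Q_t(j_t,z_t)\}.$$

We first show that the adjustments gain $\lambda A/4$, and then that this gain covers most of the bias $B$.

*The gain.* Since $u_t^\circ-1/M\le u_t\le u_t^\circ$ and $W_{t+1}$ is nondecreasing, (7) gives

$$f_{j_t}u_t+W_{t+1}(z_{t+1})\ge Q_t(j_t,z_t)-\frac{f_{j_t}}M+b_t\cdot\delta_t-\frac{\|\delta_t\|^2}{2\mu}.\tag{9}$$

If level $k$ of leg $i$ is refreshed at time period $t$, then $|b_{it}-r^k_{i,t+1}|\le1/M$ and $|\Delta^k_{it}|\le1$, so

$$b_{it}\Delta_{it}^k\ge r_{i,t+1}^k\Delta_{it}^k-\frac1M=\frac{(r_{i,t+1}^k)^2-(r_{it}^k)^2}2+\frac{(\Delta_{it}^k)^2}2-\frac1M.$$

Otherwise, $\Delta_{it}^k=0$. The first fraction telescopes over $t$ to a nonnegative number, and the expected total number of refreshes is at most $4md\le4mM$. Thus, $\sum_t\mathbb E\{b_t\cdot\delta_t\}\ge\lambda A/2-4\lambda m$. By the Cauchy–Schwarz inequality, $\sum_t\mathbb E\{\|\delta_t\|^2\}/(2\mu)\le\lambda^2\ell A/(2\mu)=\lambda A/4$. We also have $\sum_t\mathbb E\{f_{j_t}\}/M\le m$.

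By (2), $\mathbb E\{W_t(z_t)\}=\mathbb E\{Q_t(j_t^1,z_t)\}$. Taking expectations in (9) and adding over $t$, we obtain

$$\mathbb E\Big\{\sum_tf_{j_t}u_t+W_{\tau+1}(z_{\tau+1})\Big\}\ge\mathbb E\{W_1(c)\}-B+\frac{\lambda A}4-m-4\lambda m.$$

We have $W_{\tau+1}(z)\le\sum_i\min\{0,z_i\}+\mu m/2$ and $z_{i,\tau+1}\le c_i-\sum_ta_{ij_t}u_t+\lambda\ell$. Therefore, the left side above is at most $\mathbb E\{R\}+2\lambda\ell m$. Proposition 7 now gives

$$\mathbb E\{R\}\ge V_1(c)-B+\frac{\lambda A}4-m\,(1+4\lambda+2\lambda\ell).\tag{10}$$

*The bias.* We write

$$Q_t(j,z_t)=\big[Q_t(j,z_t)-\phi_j(r_t^0)\big]+\sum_{k=0}^{\ell-2}\big[\phi_j(r_t^k)-\phi_j(r_t^{k+1})\big]+\phi_j(r_t^{\ell-1})$$

and apply Proposition 2 to each term separately. In each case, a code is a list of elements of $\mathcal G$ whose number of entries is determined by $\xi$. Its length is $\ell$ times the number of entries, which is admissible because $|\mathcal G|\le e^\ell$.

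We use the following bound twice. For any $r,r'\in\mathbb R^m$, we have $|\phi_j(r)-\phi_j(r')|\le\sum_ia_{ij}|r_i-r_i'|$. Since $\|a_{j_t}+a_{j_t^1}\|^2\le4L$, it follows that

$$\Big(\big[\phi_{j_t^1}(r)-\phi_{j_t^1}(r')\big]-\big[\phi_{j_t}(r)-\phi_{j_t}(r')\big]\Big)^2\le4L\sum_{i\in I_t}(r_i-r_i')^2.\tag{11}$$

First, let $h_t(j)=Q_t(j,z_t)-\phi_j(r_t^0)$. The code lists $u_t$ for each $t$ with $j_t\neq0$, and the rounded value of $b_{it}$ for each $t$ and $i\in I_t$. Together with $\xi$, it determines all $z_t$ and $r_t^k$. The function $Q_t$ involves the histories only after time period $t$. Thus, the description length is at most $3\ell md$.

For $i\in I_t$, level $0$ is refreshed, so $|b_{it}-r_{it}^0|\le|\Delta_{it}^0|+1/M$. By (8), and by (11) with $r=b_t$ and $r'=r_t^0$, we have

$$\sum_t\mathbb E\{([X_t]^+)^2\}\le8L\,(A_0+2md/M^2)\le8L\,(A_0+m).$$

With $\eta=\lambda/(64L)$, the contribution of this term to $B$ is at most

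$$\lambda(A_0+m)/8+192\,m\sigma^2/\lambda.$$

Second, let $h_t(j)=\phi_j(r_t^k)-\phi_j(r_t^{k+1})$ for some $k\le\ell-2$. The code lists the values assigned at the refreshes of level $k$. Every refresh of level $k+1$ is also one of level $k$ and assigns the same value, so the code determines both paths. The description length is at most $2\ell md/2^k$.

Let $q$ be the count of leg $i$ at the start of time period $t$. If $\lfloor q/2^k\rfloor$ is even, then $r_{it}^k=r_{it}^{k+1}$. If it is odd, then $r_{it}^k-r_{it}^{k+1}$ equals the change made at the latest refresh of level $k$. Each such change is the latest one for at most $2^k$ time periods with $i\in I_t$. Hence, (11) gives $\sum_t\mathbb E\{X_t^2\}\le4L\,2^kA_k$. With $\eta=\lambda/(32L\,2^k)$, the contribution of this term to $B$ is at most

$$\lambda A_k/8+64\,m\sigma^2/\lambda.$$

Third, let $h_t(j)=\phi_j(r_t^{\ell-1})$. Listing the refreshes of level $\ell-1$ gives description length at most $2\ell md/M\le2\ell m$. We have $[X_t]^+\le1$, and $[X_t]^+=0$ when $j_t^1=0$, so $\sum_t\mathbb E\{([X_t]^+)^2\}\le md$. With the best $\eta$, the contribution is at most $2m\sqrt{2\ell d/(S-1)}\le3m\sigma$.

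Adding the contributions and using $192+64(\ell-1)\le128\,\ell$, we obtain

$$B\le\frac{\lambda A}4+m\Big(\frac\lambda8+\frac{128\,\ell\sigma^2}\lambda+3\sigma\Big).$$

The terms in $A$ cancel when we substitute this bound into (10). Since $\lambda=6\sigma$ and $\ell\ge2$, the remaining loss per leg is at most $1+28\,\sigma+34\,\ell\sigma\le1+48\,\ell\sigma$. $\square$

The decomposition over levels is a chaining argument. The telescoping identity behind the gain is of the kind used in pathwise proofs of martingale inequalities, such as those of Acciaio et al. (2013). Building it into the policy means that we never have to bound $A$.

### 5.3 ROUNDING THE DECISIONS

Rounding the fractional decisions independently could lose order $\sqrt d$ per leg. We instead adapt the self-balancing walk of Alweiss, Liu and Sawhney (2021). Our version continues after a rare large deviation, which avoids a logarithm of the network size.

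Write $a_t=a_{j_t}$ and $w_t=\min\{u_t,1-u_t\}$. Starting from $D_1=0\in\mathbb R^m$, let

$$Z_t=\frac{a_t\cdot D_t}{8L\ell},\qquad v_t=u_t-w_tZ_t.$$

If $|Z_t|\le1$, then $v_t\in[0,1]$, and we let $\tilde u_t=\bar u_t$ be a Bernoulli variable with mean $v_t$. Otherwise, we let $\tilde u_t=v_t$ and $\bar u_t=0$. In both cases, $D_{t+1}=D_t+(\tilde u_t-u_t)\,a_t$. We accept the request if $\bar u_t=1$ and there is enough actual capacity. The computations in Section 5.2 do not use these outcomes.

**Proposition 9** *The expected revenue of this policy is at least $\mathbb E\{R\}-m\,(6\sqrt{L\ell}+8)$.*

**Proof** Condition on the histories and the actual requests, so that all $a_t$ and $u_t$ are fixed. We show by induction that

$$\mathbb E\{e^{y\cdot D_t}\}\le e^{16L\ell\|y\|^2}\qquad\text{whenever }\|y\|\le1/\sqrt L.\tag{12}$$

This is clear for $t=1$. Let $x=y\cdot a_t$, so that $|x|\le1$, and let $y'=y-w_t\,x\,a_t/(8L\ell)$. Then

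$$y\cdot D_{t+1}=y'\cdot D_t+x\,(\tilde u_t-v_t),\qquad\|y'\|^2\le\|y\|^2-\frac{w_tx^2}{8L\ell},$$

where the inequality uses $w_t\|a_t\|^2\le8L\ell$.

Given the past, $\tilde u_t-v_t$ has mean zero and absolute value at most one. Its variance is at most $2w_t$, because $v_t(1-v_t)\le2w_t$ when $|Z_t|\le1$. Since $e^\alpha\le1+\alpha+\alpha^2$ for $|\alpha|\le1$, the conditional expectation of $e^{x(\tilde u_t-v_t)}$ is at most $e^{2w_tx^2}$. Applying (12) to $y'$ at time period $t$ proves it for $y$ at time period $t+1$.

Expanding (12) around $y=0$ gives $\mathbb E\{D_t\}=0$ and $\mathbb E\{D_{it}^2\}\le32L\ell$. Therefore, $\mathbb E\{\tilde u_t\}=u_t$ and $\mathbb E\{|D_{i,\tau+1}|\}\le6\sqrt{L\ell}$.

Taking $y=\pm a_t/(4L)$ in (12) gives $\mathbb E\{e^{2\ell|Z_t|}\}\le2e^\ell$. When $|Z_t|>1$, we have $|\tilde u_t|\le2|Z_t|\le2e^{2\ell(|Z_t|-1)}$. Hence,

$$\mathbb E\{|\bar u_t-\tilde u_t|\}\le4e^{-\ell}\le4/d.$$

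A request with $\bar u_t=1$ is blocked only if one of its legs $i$ has already received $c_i$ such requests. Thus, at most $\sum_i[\sum_ta_{ij_t}\bar u_t-c_i]^+$ requests are blocked, and each has fare at most one. Using $f_{j_t}\le\sum_ia_{ij_t}$, the revenue is at least

$$\sum_tf_{j_t}\tilde u_t-\sum_i\Big[\sum_ta_{ij_t}u_t-c_i\Big]^+-\sum_i|D_{i,\tau+1}|-2\sum_t\sum_ia_{ij_t}|\bar u_t-\tilde u_t|.$$

Taking expectations and removing the conditioning, this is at least $\mathbb E\{R\}-6m\sqrt{L\ell}-2\,md\,(4/d)$. $\square$

**Proof of Theorem 6** By Propositions 8 and 9, the loss per leg is at most $48\,\ell\sigma+6\sqrt{L\ell}+9$. Since $L\ell\ge2$, we have $9\le7\sqrt{L\ell}$, and the result follows from the definition of $\sigma$. $\square$

## 6 CONCLUSIONS

When requests are independent over time and fully observed, the number of histories needed for nearly optimal network control is governed by the spread of the fares and the degree of oversubscription. It does not otherwise grow with the network, and the plain sampled dynamic program attains the best possible order in the range covered by Theorem 5. For itineraries that use one seat on each of a bounded number of legs, bid prices with memory also turn a large demand per leg into a smaller relative loss.

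Several questions remain open. Our policies solve dynamic programs whose state includes all legs. Proposition 3 extends to conservative approximations that are computed backward in time, but not to methods that optimize multipliers over the whole horizon, such as that of Kunnumkal and Topaloglu (2010). We do not know whether the factor $\log\rho$ is needed when itineraries are short. Finally, we do not claim that the dependence on $S$ in Theorem 6 is the best possible.
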